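\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vol}{\mathsf{Vol}}
\newcommand{\pr}{\mathsf{price}}
\newcommand{\q}{\mathsf{qty}}
\newcommand{\cp}{\mathsf{cap}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\UM}{\mathsf{UM}}
\newcommand{\LM}{\mathsf{LM}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Double Auctions with One Price per Order:\\ Approximation Thresholds for Fair Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A double auction can trade more if it gives up a uniform price, but an order for several units may then be filled at several prices at once. We ask how much an exchange can trade if it respects price-time priority and fills each order at a single price. Assuming $\mathrm{P}\neq\mathrm{NP}$, we determine the approximability of this problem exactly. The best ratio attainable in polynomial time is $5/9$, and an $O(n\log n)$ algorithm for $n$ orders attains it with two prices. The best ratio attainable in pseudo-polynomial time is $2/3$. Both constants come from an unconditional theorem: the fraction of the optimum that $k$ prices can always retain is exactly $1/2$, $5/9$ and $3/5$ for $k=1,2,3$, and exactly $2/3$ for every fixed $k\ge4$. Priority, which costs nothing under uniform or dynamic pricing, is what causes these thresholds. Without it, the problem has a polynomial-time approximation scheme. We also show that $5/9$ is the limit of what a polynomial-time checker can enforce if it must accept every optimal matching, again assuming $\mathrm{P}\neq\mathrm{NP}$.
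\end{abstract}

\section{Introduction}

An exchange that runs a double auction has to decide who trades, how much, and at which prices. Garg, Raja, Sarswat and Singh~\cite{GRSS24} give a formally verified theory of two ways to do so when orders may have several units. Either all transactions share one price, or each transaction has its own. In both cases the largest volume can be computed quickly, priority can be respected at no loss of volume, and a regulator can check the outcome automatically.

In this paper, we study a rule that lies between the two: prices may differ from order to order, but not within an order. For orders of one unit this is no restriction, so the question arises only in the multi-unit model. All three properties above fail under this rule, the computational ones assuming $\mathrm{P}\ne\mathrm{NP}$, and we determine by exactly how much.

\subsection{Overview of Locally Uniform Matchings}
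\label{sec:overview}

A \emph{bid} offers to buy, and an \emph{ask} offers to sell, up to a stated quantity subject to a limit price. A \emph{matching} is a set of transactions that respects these limits, and its \emph{volume} is the number of units traded. We consider three properties of matchings.
\begin{itemize}
\item \textbf{Fair}: an order trades only if every order ahead of it in price-time priority is fully traded.
\item \textbf{Uniform}: all transactions have the same price.
\item \textbf{Locally uniform}: any two transactions that share an order have the same price.
\end{itemize}
A locally uniform matching splits the traded orders into \emph{pools}, each cleared at a price of its own. Every order thus receives one quantity and one price, as in a call auction, and that price is also the one its counterparties receive.

For example, let $Q\ge2$. Take a bid for $Q$ units at price $2$, a bid for $Q-1$ units at price $1$, an ask for $Q$ units at price $1$, and an ask for $Q-1$ units at price $2$. A uniform matching trades at most $Q$ units. Pairing the orders of equal price gives a locally uniform matching of volume $2Q-2$. It is unfair, since each large order is left one unit short. In fact, no fair and locally uniform matching trades more than $Q$ units. Such a matching would fill both large orders and involve both small ones. The large bid would then trade at price $2$ and the large ask at price $1$, so they could not trade with each other, and neither could be filled.

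\subsection{Our Contributions}

For an input with $n$ orders, let $\OPT$ be the largest volume of a fair and locally uniform matching. Let $\OPT_k$ be the largest volume of such a matching with at most $k$ distinct prices. A \emph{$\rho$-approximation algorithm} outputs a fair and locally uniform matching of volume at least $\rho\cdot\OPT$. The standard call auction attains $\OPT_1$ and is a $1/2$-approximation algorithm. We know of no better guarantee that follows from earlier work.

\begin{itemize}
\item \textbf{Combinatorial result.} In the worst case, the second, third and fourth prices each help, and no fixed number of further prices does.

\begin{theorem}[Few Prices]\label{thm:few}
The infimum of $\OPT_k/\OPT$ over all inputs with $\OPT>0$ equals
\[
\tfrac12\ \text{ for }k=1,\qquad \tfrac59\ \text{ for }k=2,\qquad \tfrac35\ \text{ for }k=3,\qquad \tfrac23\ \text{ for every }k\ge4 .
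\]
\end{theorem}

\item \textbf{Polynomial time.} The guarantee for two prices can be reached at the cost of sorting, and no efficient algorithm improves on it, however many prices it uses.

\begin{theorem}[The $5/9$ Threshold]\label{thm:poly}
(a) There is a $5/9$-approximation algorithm that uses at most two prices and $O(n\log n)$ arithmetic operations and comparisons. (b) Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time $(5/9+\eps)$-approximation algorithm for any fixed $\eps>0$, when quantities are written in binary.
\end{theorem}

\item \textbf{Pseudo-polynomial time.} The reduction behind Theorem~\ref{thm:poly}(b) uses exponentially large quantities. If the running time may be polynomial in the total quantity, a different threshold appears.

\begin{theorem}[The $2/3$ Threshold]\label{thm:pseudo}
(a) There is a pseudo-polynomial-time $2/3$-approximation algorithm that uses at most four prices. (b) Unless $\mathrm{P}=\mathrm{NP}$, there is no pseudo-polynomial-time $(2/3+\eps)$-approximation algorithm for any fixed $\eps>0$.
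\end{theorem}

\item \textbf{Fairness.} Any matching can be made fair without changing its volume, and a uniform one stays uniform in the process~\cite{GRSS24}. For locally uniform matchings, fairness costs both volume and approximability.

\begin{theorem}[Dropping Fairness]\label{thm:unfair}
Let $V$ be the largest volume of a locally uniform matching that need not be fair. (a) The infimum of $\OPT/V$ over all inputs with $V>0$ is $1/2$. (b) For every fixed $\eps>0$, a locally uniform matching of volume at least $(1-\eps)V$ can be found in polynomial time.
\end{theorem}

\item \textbf{Checkers.} A \emph{$\rho$-checker} is given the orders and a fair and locally uniform matching $M$. It must accept if $\vol(M)=\OPT$ and reject if $\vol(M)<\rho\cdot\OPT$.

\begin{theorem}[Limits of Checking]\label{thm:check}
Let quantities be written in binary. There is a polynomial-time $5/9$-checker. Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time $(5/9+\eps)$-checker for any fixed $\eps>0$. Deciding whether $\vol(M)=\OPT$ is coNP-complete.
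\end{theorem}
\end{itemize}

The source of these phenomena is that a fair matching has at most one partly filled order on each side. At most two pools can therefore absorb an imbalance, and in every other pool whole orders must balance exactly. An algorithm that cannot find such pools still has to beat the uniform volume by an exact combination of whole orders. We reduce the question of how well it can do to an extremal problem on sequences of numbers, which we solve.

\subsection{Related Work}

Uniform-price double auctions were studied algorithmically by Wurman, Walsh and Wellman~\cite{WWW98}. Maximum matchings were studied by Zhao, Zhang, Khan and Perrussel~\cite{ZZKP10} and by Niu and Parsons~\cite{NP13}, who note that dynamic pricing can double the volume. We use the multi-unit model of~\cite{NSS21,GRSS24}. Garg and Sarswat~\cite{GS24} show that a largest fair uniform matching can be found in linear time, whereas a maximum matching needs $\Omega(n\log n)$ comparisons. To our knowledge, locally uniform matchings have not been considered in this model.

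Related pricing rules appear in other models. The closest is that of Banerjee, Gollapudi, Kollias and Munagala~\cite{BGKM17}, who split a two-sided market into pools with their own clearing prices in order to maximize volume or welfare. Laekhanukit, Naves and Vetta~\cite{LNV12} cluster the traders of an exchange economy into submarkets. Sandholm and Suri~\cite{SS02} prove that maximizing an auctioneer's profit is NP-complete when each supply or demand curve may be cleared at its own price. The mechanism of Segal-Halevi, Hassidim and Aumann~\cite{SHA18} clears two random halves of a market at separate prices to obtain truthfulness. These works do not impose price-time priority across the whole market, which by Theorem~\ref{thm:unfair} is responsible for our thresholds.

We borrow three standard tools. Keeping a short list that brackets all subset sums is an idea from the approximation scheme of Kellerer, Mansini, Pferschy and Speranza~\cite{KMPS03}. We encode set systems by numbers in the manner of Garey and Johnson~\cite{GJ79}, and round a basic solution of a linear program as Lenstra, Shmoys and Tardos do~\cite{LST90}. Theorem~\ref{thm:pseudo}(b) relies on the hardness of set packing, due to Hazan, Safra and Schwartz~\cite{HSS06}. Unlike those of~\cite{GRSS24}, our proofs have not been formalized in a proof assistant.

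\subsection*{Organization of the Paper}

Section~\ref{sec:prelim} gives the definitions and characterizes the attainable volumes. Section~\ref{sec:few} proves Theorem~\ref{thm:few}. The algorithms of Theorems~\ref{thm:poly} and~\ref{thm:pseudo} are in Section~\ref{sec:algo}, and the corresponding hardness results are in Section~\ref{sec:hard}. Sections~\ref{sec:unfair} and~\ref{sec:check} prove Theorems~\ref{thm:unfair} and~\ref{thm:check}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Orders and Matchings}

The input is an \textbf{order-domain} $(B,A)$ of bids $B$ and asks $A$, with $n=|B|+|A|$. An order $\omega$ has a limit price $\pr(\omega)\in\mathbb N$, an integer quantity $\q(\omega)\ge1$, and an id and a timestamp that no other order shares. A bid \textbf{accepts} the prices up to its limit, and an ask accepts the prices from its limit upwards. We write $B_{\ge p}$ and $A_{\le p}$ for the bids and the asks that accept $p$. The total quantity of a set $S$ of orders is $\vol(S)$, even if $S$ contains both bids and asks. We put $W=\min\{\vol(B),\vol(A)\}$.

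A \textbf{transaction} consists of a bid, an ask, a positive integer quantity and an integer price that both orders accept. A \textbf{matching} $M$ is a set of transactions in which no order trades more than its quantity, and $\vol(M)$ is the sum of its transaction quantities. If some bids and asks all accept a price $p$, one greedy pass matches them at $p$ until one side is exhausted. We call this \textbf{clearing} them at $p$. In a locally uniform matching, a \textbf{pool} is the nonempty set of all orders that trade at some given price. Its \textbf{size} is the number of units traded at that price.

Bids are ranked by decreasing price and asks by increasing price, with ties going to the earlier timestamp. List the units of each side in this order. A matching of volume $w$ is then fair exactly when it trades the first $w$ units of each side. This restates the uniqueness theorems of~\cite{GRSS24}. The procedure $\UM$ of~\cite[Theorem~3]{GRSS24} finds in $O(n\log n)$ time a fair uniform matching whose volume is the largest among uniform matchings, namely
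\[
u=\OPT_1=\max_p\,\min\{\vol(B_{\ge p}),\vol(A_{\le p})\}.
\]
In any matching $M$, a median price of the traded units is accepted by at least half of the traded units on each side. Hence
\begin{equation}\label{eq:half}
\vol(M)\le 2u .
\end{equation}

\subsection{Flexible Orders and Blocks}

For an integer $1\le w\le W$, let $\beta(w)$ and $\alpha(w)$ be the limit prices of the $w$-th bid unit and the $w$-th ask unit. Then
\begin{equation}\label{eq:marginal}
\beta(w)\ge p\iff w\le\vol(B_{\ge p}),\qquad\qquad \alpha(w)\le p\iff w\le\vol(A_{\le p}).
\end{equation}
In particular, $w>u$ if and only if $\beta(w)<\alpha(w)$. For $u<w\le W$, the set of \textbf{flexible} orders at $w$ is
\[
F(w)=B_{\ge\alpha(w)}\cup A_{\le\beta(w)} .
\]
A \textbf{block} at $w$ is a nonempty set of orders that all accept some price $p$ with $\beta(w)<p<\alpha(w)$, and whose bids and asks have the same total quantity. This common quantity is its \textbf{size}.

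A bid priced above $\beta(w)$, or an ask priced below $\alpha(w)$, lies entirely within the first $w-1$ units of its side. It is therefore fully traded in every fair matching of volume at least $w$. This applies to flexible orders and to the orders of a block. It also shows that $\vol(F(u+1))\le 2u$.

In a fair and locally uniform matching of volume $w>u$, a pool is \textbf{inner} if its price lies strictly between $\beta(w)$ and $\alpha(w)$. By the previous paragraph, inner pools are blocks. By convention, a matching of volume at most $u$ has no inner pools.

\begin{lemma}\label{lem:structure}
Let $u<w\le W$.
\begin{enumerate}[label=(\alph*)]
\item A fair and locally uniform matching of volume $w$ with $k$ prices has at most $k-2$ inner pools. There is a set $S\subseteq F(w)$, disjoint from them, such that $\vol(S)$ and their sizes add up to $w$.
\item Conversely, suppose that a set $S\subseteq F(w)$ and $j$ blocks at $w$ are pairwise disjoint, and that $\vol(S)$ and the sizes of the blocks add up to $w$. Then a fair and locally uniform matching of volume $w$ with at most $j+2$ prices can be built in $O(n\log n)$ time.
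\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $w$-th ask unit trades at a price of at least $\alpha(w)$, and the $w$-th bid unit at a price of at most $\beta(w)$. So at least two pools are not inner. Let $S$ consist of the bids of all pools priced at least $\alpha(w)$ and the asks of all pools priced at most $\beta(w)$. These orders are flexible and hence fully traded, so $\vol(S)$ is the total size of those pools.

(b) Truncate each side to its first $w$ units, which does not affect $S$ or the blocks. Clear each block at its price. Now $\vol(S)$ units remain on each side. Thus the bids in $S$ have the same total quantity as the remaining asks outside $S$, and all these orders accept $\alpha(w)$. Likewise, the asks in $S$ balance the remaining bids outside $S$, and all these orders accept $\beta(w)$. Clear the two groups at these two prices. Exactly the first $w$ units of each side are traded.
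\end{proof}

\section{Matchings with Few Prices}
\label{sec:few}

Let $m=(m_1,\dots,m_r)$ be a sequence of positive \textbf{weights} with sum $v$. For a set $T$ of indices, write $m(T)=\sum_{t\in T}m_t$. The \textbf{depth} of an index $t$ is
\[
\delta_t=\min\Big\{\sum_{s<t}m_s,\ \sum_{s>t}m_s\Big\}.
\]
We call $T$ \textbf{$j$-good} if at most $j$ indices $t\in T$ have $\delta_t>v-m(T)$. Let $g_j(m)$ be the largest weight of a $j$-good set. We show that $g_j$ governs what can be achieved with $j+2$ prices.

\subsection{Lower Bounds}

\begin{lemma}\label{lem:coarsen}
Let $m_1,\dots,m_r$ be the pool sizes of a fair and locally uniform matching of volume $v$, in increasing order of price.
\begin{enumerate}[label=(\alph*)]
\item If $c$ is an integer with $u<c\le v$ and $\delta_t\le v-c$, then pool $t$ contains a subset of $F(c)$ of total quantity $m_t$.
\item $\OPT_{j+2}\ge g_j(m)$ for every $j\ge0$.
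\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sequence}
Let $m$ be any sequence of positive weights with sum $v$.
\begin{enumerate}[label=(\alph*)]
\item There is a $0$-good set of weight at least $5v/9$ whose members all have depth at most $v/3$.
\item $g_1(m)\ge3v/5$ and $g_2(m)\ge2v/3$.
\end{enumerate}
\end{lemma}

Applying the two lemmas to a matching of volume $\OPT$ gives the lower bounds of Theorem~\ref{thm:few} for $k\ge2$. The bound for $k=1$ is~\eqref{eq:half}. We now prove the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:coarsen}]
Let $u<c\le v$, and let $p_t$ be the price of pool $t$. There are three cases. If $p_t\ge\alpha(c)$, the bids of the pool lie in $F(c)$. They are fully traded, so their total quantity is $m_t$. If $p_t\le\beta(c)$, the same holds for its asks. Otherwise all its orders are fully traded, and the pool is a block at $c$ of size $m_t$.

Suppose $\sum_{s>t}m_s\le v-c$. Then pools $1,\dots,t$ contain at least $c$ ask units that accept $p_t$, so $p_t\ge\alpha(c)$. Symmetrically, $\sum_{s<t}m_s\le v-c$ implies $p_t\le\beta(c)$. So the third case requires $\delta_t>v-c$, which proves~(a).

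For (b), let $T$ be $j$-good and put $c=m(T)$. If $c\le u$, there is nothing to prove. Otherwise, at most $j$ pools of $T$ fall under the third case. Take these as blocks, let $S$ be the union of the flexible sets supplied by the other pools of $T$, and apply Lemma~\ref{lem:structure}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sequence}]
Scale the weights so that $v=1$. Remove the indices one at a time, always from the end of the sequence that has so far lost less weight, breaking ties arbitrarily. Let $t_i$ be the $i$-th index removed, let $P_i=\{t_1,\dots,t_i\}$, and let $X_i$ be the set of indices removed before $t_i$ from the same end. The depth of $t_i$ is $d_i=m(X_i)$, and
\[
d_1\le d_2\le\dots\le d_r,\qquad m(P_{i-1})\ge2d_i .
\]

\noindent\textbf{Proof of (a):} Let $i$ be the first step with $m(P_i)\ge5/9$. Put $X=X_i$, $Y=P_{i-1}\setminus X$, $a=m(X)$ and $x=m_{t_i}$. Then $a\le m(Y)$ and $a+m(Y)<5/9$. All depths in $P_i$ are therefore at most $a<5/18$.

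If $m(P_i)\le1-a$, we take $P_i$. If $x+m(Y)\ge5/9$, we take $P_i\setminus X$, whose weight is at most $1-a$. So, writing $\mu=\max\{a,x\}$ and $\nu=\min\{a,x\}$, we may assume that
\[
2a+x+m(Y)>1\qquad\text{and}\qquad \mu+m(Y)<5/9 .
\]
Extend $Y$ inwards from its end of the sequence, as far as possible while it avoids $t_i$ and the second inequality still holds. Let $R$ be the weight of the extended set $Y$. Then $a\le R$, and
\[
2\mu+\nu+R>1,\qquad \mu<5/9-R .
\]
Substituting the second inequality into the first gives $\nu>R-1/9$. Together with $\nu\le\mu<5/9-R$, this gives $R<1/3$.

Since $a+(x+R)<1/3+5/9<1$, some index lies strictly between $t_i$ and $Y$. Let $z$ be the next index after $Y$, counting from its end, and put $y=m_z$. By the maximality of $Y$, we have $\mu+R+y\ge5/9$. Every index in $X\cup Y\cup\{t_i,z\}$ has depth at most $R<1/3$. It thus suffices to find a subset of these indices with weight in $[5/9,\,1-R]$.

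If $\mu+R+y\le1-R$, take $Y\cup\{z\}$ together with the heavier of $X$ and $\{t_i\}$. Otherwise $\mu+y>1-2R$, and we take $X\cup\{t_i,z\}$. This set avoids $Y$, so its weight is at most $1-R$. On the other hand, its weight is
\[
\nu+\mu+y>(R-1/9)+(1-2R)=8/9-R>5/9 .
\]

\noindent\textbf{Proof of (b):} Let $(j,\rho)$ be $(1,3/5)$ or $(2,2/3)$. For $0\le i\le r$, let $Z_i$ consist of the $j$ heaviest indices outside $P_i$, or of all of them if fewer remain. Let $i$ be least such that $T=P_i\cup Z_i$ has weight $w\ge\rho$. If $i=0$, then $|T|\le j$ and $T$ is $j$-good. So let $i\ge1$. Then $|Z_i|=j$, as otherwise $P_{i-1}\cup Z_{i-1}$ would already contain every index.

Let $s$ be the least weight in $Z_i\cup\{t_i\}$. Deleting the corresponding index from $T$ leaves $P_{i-1}$ and $j$ further indices, each of weight at least $s$. By the minimality of $i$,
\begin{equation}\label{eq:greedy}
2d_i+js\le w-s<\rho .
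\end{equation}
If $w+d_i\le1$, then $T$ is $j$-good, since only members of $Z_i$ can be deeper than $d_i$. For $j=2$ this always holds, because~\eqref{eq:greedy} gives $w+d_i<(\rho+s)+(\rho/2-s)=1$.

For $j=1$, suppose that $w+d_i>1$. By~\eqref{eq:greedy}, $1<\rho+s+d_i<2\rho-d_i$, so $d_i<1/5$. The set $T\setminus X_i$ has weight $w-d_i\le1-d_i$, so it is $1$-good. Moreover, $w-d_i>1-2d_i>3/5$.
\end{proof}

\subsection{Ladders}

One family of order-domains provides both the tight examples and the reductions. A \textbf{ladder} is specified by positive integer weights $m_1,\dots,m_r$ with sum $v$, nonnegative integers $e_1,\dots,e_r$ with sum $E$, and a set of bids called \textbf{keys}. The keys have price $r$ and total quantity $E$. Put $N=2E+1$. Besides the keys, the ladder has two orders of price $t$ for each \textbf{level} $t=1,\dots,r$:
\[
\text{a bid }b_t\text{ of quantity }Nm_t,\qquad\text{and an ask }a_t\text{ of quantity }Nm_t+e_t .
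\]
Timestamps are arbitrary. The \textbf{plain ladder} of $m$ is the one with $E=0$, so that $N=1$ and there are no keys.

We call $m$ \textbf{separated} if, for nonempty index sets $I$ and $J$ with $\max J\le\min I$, the equality $m(I)=m(J)$ forces $I=J$. A pool of price $p$ is \textbf{simple} if it consists of $b_p$, $a_p$ and possibly some keys.

\begin{lemma}\label{lem:ladder}
The following hold in every ladder.
\begin{enumerate}[label=(\alph*)]
\item If the keys can be split into groups of total quantities $e_1,\dots,e_r$, then $\OPT=Nv+E$.
\item The keys in an inner pool have total quantity $\sum_{t\in J}e_t$, where $J$ is the set of levels of its asks, and $\emptyset\ne J\subseteq\{1,\dots,r-1\}$. If $m$ is separated, every inner pool is simple.
\item A fair and locally uniform matching with at most $j$ inner pools, all simple, has volume less than $N(g_j(m)+1)$.
\end{enumerate}
\end{lemma}

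\begin{proof}
(a) Clear $b_t$, $a_t$ and the $t$-th group at price $t$. Every order is fully traded.

(b) An inner pool is a block with a price $p$ such that $1<p<r$. It consists of bids $b_t$ for $t\in I\subseteq\{p,\dots,r\}$, asks $a_t$ for $t\in J\subseteq\{1,\dots,p\}$ with $J\neq\emptyset$, and keys of some total quantity $y$. Hence $Nm(I)+y=Nm(J)+\sum_{t\in J}e_t$. As both $y$ and the last sum lie in $[0,E]$ and $E<N$, they are equal, and $m(I)=m(J)$. If $m$ is separated, it follows that $I=J=\{p\}$.

(c) Let $w$ be the volume. First suppose $w\le u$. For some level $p$ we have $u\le Nm(T)+E$, where $T$ is the lighter of $\{1,\dots,p\}$ and $\{p,\dots,r\}$. This set is $0$-good. Indeed, if it is the first of the two, its depths are at most $\sum_{s<p}m_s\le\sum_{s>p}m_s=v-m(T)$, and the other case is symmetric. The claim follows.

Now let $w>u$, and take $S$ from Lemma~\ref{lem:structure}(a). Let $T$ be the set of levels $t$ such that $b_t\in S$, or $a_t\in S$, or $t$ is the price of an inner pool. These alternatives exclude one another, since they imply $t\ge\alpha(w)$, $t\le\beta(w)$ and $\beta(w)<t<\alpha(w)$, respectively. Each $t\in T$ contributes $Nm_t$ or $Nm_t+e_t$ to $w$, and the keys in $S$ contribute at most $E$. Thus
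\begin{equation}\label{eq:ladder}
Nm(T)\le w\le Nm(T)+2E<N(m(T)+1).
\end{equation}
If $b_t\in S$, then~\eqref{eq:marginal} gives $w\le\vol(A_{\le t})\le N\sum_{s\le t}m_s+E$. The weights are integers and $E<N$, so $m(T)\le\sum_{s\le t}m_s$, and hence $\delta_t\le v-m(T)$. If $a_t\in S$, the same conclusion follows from $w\le\vol(B_{\ge t})$. So $T$ is $j$-good, and~\eqref{eq:ladder} proves the claim.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
It remains to show that the lower bounds are tight. For $k=1$, the plain ladder of $(1,1)$ has $u=1$ and $\OPT=2$. Let $k\ge2$. By Lemmas~\ref{lem:structure}(a) and~\ref{lem:ladder}, the plain ladder of $m$ has $\OPT=v$ and $\OPT_k\le g_{k-2}(m)$, provided that $k=2$ or $m$ is separated. So it suffices to exhibit suitable sequences.

\medskip\noindent\textbf{Two prices:} For an integer $L\ge1$, take
\begin{equation}\label{eq:five}
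m=(2L+1,\ 2L+1,\ L,\ L,\ 3L+2),\qquad v=9L+4 .
\end{equation}
The depths are $0,\ 2L+1,\ 4L+2,\ 3L+2,\ 0$. Let $T$ be a $0$-good set of weight at least $5L+3$. Then $3\notin T$, because $v-\delta_3=5L+2$. To reach its weight, $T$ must contain $5$ and at least one of $1$ and $2$. It cannot also contain $4$, since $6L+3>v-\delta_4$. It cannot contain both $1$ and $2$, since $7L+4>v-\delta_2$. Hence $T$ is $\{1,5\}$ or $\{2,5\}$. Both are $0$-good, so $g_0(m)=5L+3$, and $g_0(m)/v\to5/9$ as $L\to\infty$.

\medskip\noindent\textbf{Three prices:} Let $m'=(h,h,1,\dots,1,h,h)$, with $h-1$ ones and sum $5h-1$. Suppose that a $1$-good set has weight at least $3h+2$. The ones have depth at least $2h$, so the set contains at most one of them. It must then contain all four entries $h$, and its complement weighs less than $h$. But two of these entries have depth $h$, a contradiction. So $g_1(m')\le3h+1$.

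Let $r$ be the length of $m'$, and put $H=2^{r+1}$ and $m_t=Hm'_t+2^t$. The subset sums of $m$ are distinct modulo $H$, so $m$ is separated. Also, $m(I)\le m(J)$ implies $m'(I)\le m'(J)$. The condition $\delta_t\le v-m(T)$ says that one of the two sides of $t$ weighs no more than the complement of $T$, so every $1$-good set for $m$ is $1$-good for $m'$. Hence $g_1(m)/v\le(3h+2)/(5h-1)$, which tends to $3/5$.

\medskip\noindent\textbf{Four or more prices:} For $r\ge2$, take
\begin{equation}\label{eq:flat}
m_t=r^2+t\qquad(t=1,\dots,r).
\end{equation}
Since $1+\dots+r<r^2$, the equality $m(I)=m(J)$ implies that $I$ and $J$ have the same cardinality and the same sum. If $\max J\le\min I$, this forces $I=J$. So $m$ is separated.

Each weight is at most $2v/r$. Thus the indices of depth at most $x$ weigh at most $2x+4v/r$ in total. A $j$-good set of weight $g$ therefore satisfies $g\le2(v-g)+(j+2)\cdot2v/r$, which gives
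\begin{equation}\label{eq:flatbound}
g_j(m)\le\frac23\Big(1+\frac{j+2}{r}\Big)v\qquad\text{for all }j\ge0 .
\end{equation}
Taking $j=k-2$ and letting $r\to\infty$ completes the proof.
\end{proof}

\section{Matching Algorithms}
\label{sec:algo}

\subsection{The Two-Price Algorithm}

By Lemma~\ref{lem:structure}, two prices can trade $w>u$ units exactly when $w$ is a subset sum of the quantities in $F(w)$. For a bid $b$ and an ask $a$, define
\[
\cp(b)=\min\{W,\vol(A_{\le\pr(b)})\},\qquad \cp(a)=\min\{W,\vol(B_{\ge\pr(a)})\}.
\]
By~\eqref{eq:marginal}, for $u<w\le W$ we have $\omega\in F(w)$ if and only if $w\le\cp(\omega)$. The procedure $\LM$ scans the flexible orders by decreasing cap and maintains a short sorted list $\mathcal L$ of subset sums. Each sum carries a pointer to a linked list of orders that realizes it.

\begin{algorithm}[H]
\caption{The $\LM$ Algorithm}
\begin{algorithmic}
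\Function{$\LM$}{Bids $B$, Asks $A$}
\State $M\gets\UM(B,A)$;\quad $u\gets\vol(M)$
\If{$u=0$ or $u=W$} \Return $M$ \EndIf
\State Sort $F(u+1)$ as $\omega_1,\dots,\omega_f$ by decreasing cap
\State $\mathcal L\gets\{0\}$;\quad $w\gets u$
\For{$i=1,\dots,f$}
  \State $\mathcal L\gets\mathcal L\cup\{x+\q(\omega_i):x\in\mathcal L\}$
  \While{$\mathcal L$ has consecutive entries $x<y<z$ with $z-x\le u/9$}
    \State Delete $y$ from $\mathcal L$
  \EndWhile
  \State $x\gets$ the largest entry of $\mathcal L$ that is at most $\cp(\omega_i)$
  \If{$x>w$}
    \State $w\gets x$;\quad $S\gets$ the set of orders stored with $x$
  \EndIf
\EndFor
\If{$w=u$} \Return $M$ \EndIf
\State \Return the matching of Lemma~\ref{lem:structure}(b) for $S$ and no blocks
\EndFunction
\end{algorithmic}
\end{algorithm}

Thinning the list loses nothing in the guarantee, because the depth bound in Lemma~\ref{lem:sequence}(a) leaves a gap of $\OPT/9$ between the volume we need and the relevant cap.

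\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
If $u=0$ or $u=W$, then $M$ is optimal, so assume otherwise. A set $S$ recorded in round $i$ satisfies $u<\vol(S)\le\cp(\omega_i)\le\cp(\omega)$ for all $\omega\in S$. Hence $S\subseteq F(\vol(S))$, and the output is fair and locally uniform with at most two prices.

The entries of $\mathcal L$ lie in $[0,2u]$. After a round, any three consecutive entries span more than $u/9$, so $|\mathcal L|\le36$. Each round thus takes $O(1)$ operations. The caps are obtained by sorting and prefix sums, and the total is $O(n\log n)$.

We claim that after round $i$, for every subset sum $\sigma$ of $\q(\omega_1),\dots,\q(\omega_i)$, there are $x^-,x^+\in\mathcal L$, possibly equal, with
\begin{equation}\label{eq:bracket}
x^-\le\sigma\le x^+\qquad\text{and}\qquad x^+-x^-\le u/9 .
\end{equation}
This holds initially. It survives the union step, since a new sum is bracketed by the shift of an old pair. For a deletion, choose $x^-$ and $x^+$ as close to $\sigma$ as possible. If the deleted entry $y$ is one of them, then $x<\sigma<z$, and the pair $x,z$ can be used instead. This proves the claim.

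Let $v=\OPT$. The output has volume at least $u$, so assume $u<5v/9$. Apply Lemma~\ref{lem:sequence}(a) to the pool sizes of an optimal matching to obtain a set $T$, and put $c=v-\max_{t\in T}\delta_t$. Then $c\ge m(T)\ge5v/9>u$ and $c\ge2v/3$. By Lemma~\ref{lem:coarsen}(a), $\sigma=m(T)$ is a subset sum of the quantities in $F(c)$.

We have $F(c)=\{\omega_1,\dots,\omega_i\}$ for some $i$ with $\cp(\omega_i)\ge c$. Take $x^-$ and $x^+$ from~\eqref{eq:bracket} after round $i$. If $x^+\le c$, then $w\ge x^+\ge5v/9$ after this round. Otherwise, as $x^-\le\sigma\le c$,
\[
w\ge x^->c-u/9\ge2v/3-v/9=5v/9 .\qedhere
\]
\end{proof}

\subsection{The Four-Price Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}(a)]
By Theorem~\ref{thm:few}, it suffices to find a matching that attains $\OPT_4$. The price of a pool can be lowered to the highest limit price among its asks. So we try every volume $w\le W$ and every list of four ask limit prices, repetitions allowed.

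Truncate each side to its first $w$ units. We must assign each remaining order to one of the four prices that it accepts, so that bids and asks balance at every price. Process the orders one by one, and record all reachable vectors of the four differences between bid and ask quantity. There are at most $(2W+1)^4$ such vectors. An assignment exists exactly when the zero vector is reachable at the end, and it can be recovered by backtracking. Take the largest successful $w$ and clear each group. The running time is polynomial in $W$ and the input length.
\end{proof}

\section{Hardness of Approximation}
\label{sec:hard}

Both reductions add keys to a tight example from Section~\ref{sec:few}. The keys are chosen so that the inner pools of a matching reveal a solution to a hard problem.

\subsection{Polynomial Time}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
The problem \textsc{Partition} asks, for positive integers $c_1,\dots,c_h$ with even sum $2C$, whether some of them add up to $C$. It is NP-complete~\cite{GJ79}. Fix an integer $L\ge1/\eps$, and put $D=2C+1$. Build the ladder with the weights~\eqref{eq:five}, one key of quantity $c_iD^t$ for each $1\le i\le h$ and $1\le t\le4$, and
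\[
e_t=CD^t\quad(1\le t\le4),\qquad e_5=e_1+e_2+e_3+e_4 .
\]
The keys have total quantity $e_1+\dots+e_5$, as required.

If the answer is yes, then for each $t\le4$ some of the keys $c_iD^t$ add up to $e_t$, and all the remaining keys add up to $e_5$. By Lemma~\ref{lem:ladder}(a), $\OPT\ge N(9L+4)$.

If the answer is no, then no fair and locally uniform matching has an inner pool. Indeed, by Lemma~\ref{lem:ladder}(b), the keys in such a pool would add up to $\sum_{t\in J}CD^t$ for a nonempty $J\subseteq\{1,2,3,4\}$. Adding keys produces no carries in base $D$, so any digit $t\in J$ would exhibit a subset of the $c_i$ with sum $C$. Lemma~\ref{lem:ladder}(c) with $j=0$ now gives $\OPT<N(5L+4)$.

Since $(5/9+\eps)(9L+4)\ge5L+4$, a $(5/9+\eps)$-approximation algorithm tells the two cases apart.
\end{proof}

\subsection{Pseudo-Polynomial Time}

With small quantities, a single inner pool is easy to find. We make it hard to find many disjoint ones. In \emph{$d$-set packing}, the input is a family of $d$-element sets, and the goal is a largest \emph{packing}, that is, a subfamily of pairwise disjoint sets. Hazan, Safra and Schwartz~\cite{HSS06} prove that this problem is NP-hard to approximate within a factor $\Omega(d/\log d)$. We use the following consequence. For every $\eps>0$ there is a $d$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a packing of at least $\eps$ times the largest size.

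\begin{proof}[Proof of Theorem~\ref{thm:pseudo}(b)]
Suppose that a pseudo-polynomial-time $(2/3+\eps)$-approximation algorithm exists, and fix $d$ as above. Let $\mathcal X$ be a family of $d$-element subsets of $\{1,\dots,U\}$. Put
\[
\Lambda=U^{d+1}+1,\qquad \kappa(x)=\sum_{i=0}^d x^i\Lambda^i,\qquad \kappa(Y)=\sum_{x\in Y}\kappa(x),\qquad \Gamma=1+\kappa(\{1,\dots,U\}).
\]
The digits of $\kappa(Y)$ in base $\Lambda$ are $|Y|$ and the first $d$ power sums of $Y$. By Newton's identities, these power sums determine a $d$-element set. So $\kappa(Y)=\kappa(X)$ with $X\in\mathcal X$ implies $Y=X$.

Create an \emph{element key} of quantity $\kappa(x)$ for each element $x$, and a \emph{set key} of quantity $2\Gamma-\kappa(X)$ for each $X\in\mathcal X$. Each set key exceeds $\Gamma$, while all element keys together stay below $\Gamma$. A group of keys of total quantity $2\Gamma$ therefore contains exactly one set key. It follows that a group has total quantity $2\Gamma$ if and only if it consists of the set key of some $X\in\mathcal X$ and the element keys of $X$.

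Let $E$ be the total quantity of the keys. For $2\le r\le|\mathcal X|+1$, form the ladder with these keys, the weights~\eqref{eq:flat}, and
\[
e_1=\dots=e_{r-1}=2\Gamma,\qquad e_r=E-2\Gamma(r-1),
\]
skipping $r$ if $e_r<0$. Since $d$ is fixed, all quantities are polynomial in $U+|\mathcal X|$. We can thus run the assumed algorithm on all these ladders in polynomial time. By Lemma~\ref{lem:ladder}(b), every inner pool of an output is simple and has keys of total quantity $2\Gamma$. Pools are disjoint, so an output with $j$ inner pools yields a packing of size $j$.

Let $r-1$ be the size of a largest packing. If $r<6/\eps$, exhaustive search over subfamilies of size at most $6/\eps$ finds such a packing, so assume $r\ge6/\eps$. The packing splits the keys into groups of total quantities $e_1,\dots,e_r$. So this $r$ is not skipped, and its ladder has $\OPT\ge Nv$ by Lemma~\ref{lem:ladder}(a). Let $j$ be the number of inner pools in the output for this ladder. Lemma~\ref{lem:ladder}(c) and~\eqref{eq:flatbound} give
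\[
\Big(\frac23+\eps\Big)v<g_j(m)+1\le\frac23\Big(1+\frac{j+3}{r}\Big)v ,
\]
where we used $2v/(3r)\ge1$. Hence $j>3\eps r/2-3\ge\eps r$. The best packing found, by the search or from any of the ladders, has at least $\eps$ times the largest size. This implies $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Dropping Fairness}
\label{sec:unfair}

Without fairness, every pool may contain a partly filled order. A bounded number of prices then comes close to the optimum, in contrast with Theorem~\ref{thm:few}.

\begin{proof}[Proof of Theorem~\ref{thm:unfair}]
By~\eqref{eq:half}, $u\le\OPT\le V\le2u$. The example in Section~\ref{sec:overview} has $\OPT=Q$ and $V\ge2Q-2$, which proves~(a). For (b), assume $u>0$, and put $h=\lceil4/\eps\rceil$ and $K=h^2+h$.

\medskip\noindent\textbf{Step 1: few prices suffice.} Take a locally uniform matching of volume $V$. Keep its pools of size at least $V/h^2$, of which there are at most $h^2$. List the other pools by increasing price. Cut this list into $s\le h$ consecutive batches, each of total size in $[V/h,\,V/h+V/h^2)$, and a remainder of total size less than $V/h$. For $1\le i<s$, clear the asks of batch $i$ and the bids of batch $i+1$ at the highest pool price of batch $i$. Each such clearing trades at least $V/h$ units. Discarding all other trade in the small pools, we lose at most
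\[
s\Big(\frac Vh+\frac V{h^2}\Big)+\frac Vh-(s-1)\frac Vh\le\frac{3V}h .
\]
We obtain a locally uniform matching $M'$ of volume at least $(1-3/h)V$ with at most $K$ prices. As before, we may take these to be ask limit prices.

\medskip\noindent\textbf{Step 2: rounding.} Put $\theta=u/(hK)$. At most $2V/\theta\le4hK$ orders trade more than $\theta$ units in $M'$. By trying $n^{O(hK)}$ possibilities, we may assume that we know the prices of $M'$, these orders, and the price at which each of them trades.

Set up a linear program with a variable $x_{\omega,p}\ge0$ for each order $\omega$ and each price $p$ of $M'$ that it accepts. A known order has only the variable of its known price, which is bounded by $\q(\omega)$. Every other order has the constraint $\sum_px_{\omega,p}\le\min\{\q(\omega),\theta\}$. At each price, the bid variables and the ask variables must have equal sums. We maximize the sum of all bid variables. The optimum is at least $\vol(M')$.

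With one slack variable per order, the program has at most $n+K$ equations. So an optimal basic solution has at most $n+K$ positive variables. The equation of each order contains at least one of them, and no variable occurs in the equations of two orders. Hence at most $K$ orders have two or more positive variables $x_{\omega,p}$. None of these orders is a known one, so their variables add up to at most $K\theta\le V/h$. Discard them, assign every other order with a positive variable $x_{\omega,p}$ to the price $p$, and clear each group. The result is locally uniform and has volume at least $(1-4/h)V\ge(1-\eps)V$.
\end{proof}

\section{Automated Checkers}
\label{sec:check}

The checker of~\cite{GRSS24} computes an optimal matching and compares, order by order, its traded quantities with those of the exchange. These quantities are still unique under our rule, since fairness and volume determine them. Fairness and local uniformity are also easy to test. What cannot be checked efficiently, by this or any other method, is that the volume is optimal, unless $\mathrm{P}=\mathrm{NP}$.

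\begin{proof}[Proof of Theorem~\ref{thm:check}]
Accept $M$ if and only if $\vol(M)\ge\vol(\LM(B,A))$. By Theorem~\ref{thm:poly}(a), this is a $5/9$-checker.

For the hardness, take the ladder built from an instance of \textsc{Partition} in the proof of Theorem~\ref{thm:poly}(b). Let $S_0$ consist of $a_2$, $b_5$ and all keys, and put
\[
w_0=\vol(S_0)=N(5L+3)+E+e_2<N(5L+4).
\]
We have $u\le N(5L+2)+E<w_0$ and $w_0\le N(7L+3)+E=\vol(B_{\ge2})\le W$. So $\beta(w_0)\ge2$, and the bids in $S_0$ have the highest price in the ladder. Thus $S_0\subseteq F(w_0)$. Lemma~\ref{lem:structure}(b) builds a fair and locally uniform matching $M_0$ of volume $w_0$ in polynomial time, without knowledge of the answer.

If the answer is yes, then $\vol(M_0)<N(5L+4)\le(5/9+\eps)\OPT$, and in particular $\vol(M_0)<N(9L+4)\le\OPT$.

If the answer is no, we claim that $M_0$ is optimal. Consider a fair and locally uniform matching of volume $w\ge w_0$. It has no inner pools, so $w=\vol(S)$ for some $S\subseteq F(w)$. The set $T$ of levels in the proof of Lemma~\ref{lem:ladder}(c) is $0$-good, and $m(T)\ge5L+3$ by~\eqref{eq:ladder}. As shown after~\eqref{eq:five}, $T$ is $\{1,5\}$ or $\{2,5\}$. The ask $a_5$ is not flexible, since $\beta(w)<\alpha(w)\le5$. So $S$ consists of $b_5$, one order of level $1$ or $2$, and some keys. As $e_1<e_2$, we get $w\le w_0$, which proves the claim.

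A $(5/9+\eps)$-checker therefore accepts $M_0$ exactly when the answer is no. The same reduction shows that deciding optimality is coNP-hard. It lies in coNP, because a fair and locally uniform matching of larger volume can be certified by giving a price and a traded quantity for each order.
\end{proof}

\end{document}
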